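\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\Ko}{\mathcal K^\circ}
\newcommand{\cH}{\mathcal H}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dbw}{d^{\mathrm{BW}}}
\newcommand{\F}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unique Geodesics and Fr\'echet Means for Correlation Matrices\\ and Other Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

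\begin{document}
\maketitle

\begin{abstract}
This paper studies the global geometry of positive semi-definite matrices under linear constraints. The motivating case is Chen's quotient geometry of $m\times m$ correlation matrices with rank parameter $k=m$, which is the Bures--Wasserstein metric restricted to the elliptope. We restrict this metric, or any monotone metric in the sense of Petz, to an arbitrary spectrahedron. We prove that two positive definite points are joined by exactly one geodesic of positive definite matrices, that this geodesic is minimizing, and that the exponential map is a diffeomorphism onto the positive definite part. Among the mean kernel metrics of Hiai and Petz, only the monotone metrics and the Euclidean metric have this property on every spectrahedron. For monotone metrics, every distribution with a finite second moment and positive mass on the positive definite matrices has a unique Fr\'echet mean, which is positive definite. A central limit theorem holds if all the mass is on those matrices. In Chen's geometry with $k=m$, positive mass suffices both for the central limit theorem and for linear convergence of a unit-step gradient iteration from any nonsingular start, and eigenvalue bounds on the data give a dimension-free error bound. For every $2\le k<m$, uniqueness of geodesics and of means fails.
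\end{abstract}

\section{Introduction}

The $m\times m$ correlation matrices form a compact convex set, the elliptope. Data in this set are common in neuroimaging and finance, and they are often singular or close to singular. To interpolate or average such data, one chooses a distance and uses its geodesics and Fr\'echet means. These operations are well defined only if geodesics and means are unique.

One line of work constructs geometries specifically for correlation matrices. The flat geometries of \cite{TP22,Tha24} have unique geodesics and means, but they put singular matrices at infinite distance. Chen \cite{Chen} developed a geometry that includes singular matrices. A correlation matrix of rank at most $k$ is written as $XX^\top$, where the rows of $X$ lie on the sphere $\mathbb S^{k-1}$, and the product of spheres is divided by the orthogonal group (see also \cite{GP07}). The resulting distance $d^{\mathrm{orb},k}$ depends on $k$, and Chen recommends $k=m$. Bisson, Loiseaux and Pennec \cite{BLP} have since studied its curvature, holonomy, volume and rank-constrained paths. Three questions are left open in \cite[Sections 4.3 and 5.4]{Chen}: whether the logarithm is unique, whether the Fr\'echet mean is unique, and whether the iterates used to compute the mean converge. General theory gives little help. The curvature is non-negative, and the classical uniqueness criteria require the data to lie in a small ball \cite{Kar77,Afs11}. On a single sphere, means can be non-unique, and sample means can converge more slowly than $n^{-1/2}$ \cite{EH19}.

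A second line of work concerns the whole positive definite cone. The mean kernel metrics of Hiai and Petz \cite{HP09} include the Euclidean, affine-invariant and log-Euclidean metrics. They also include Petz's monotone metrics \cite{Petz96}, such as the Bures--Wasserstein (BW), Wigner--Yanase and Bogoliubov--Kubo--Mori (BKM) metrics. Monotone metrics are incomplete, so even the existence of geodesics is not automatic. Geodesics are explicit for the BW metric \cite{Tak11,BJL19}, for the Wigner--Yanase metric, and for commuting endpoints \cite{HP09}, and bounds on the distance are given in \cite{Jen04}. We know of no earlier existence and uniqueness theorem covering arbitrary endpoints for, say, the BKM metric. BW barycenters are well understood \cite{AC11,BJL19}. The closest result to ours on means is due to Kroshnin, Spokoiny and Suvorikova \cite{KSS21}, who prove uniqueness and a central limit theorem for barycenters constrained to an affine subspace. They use the ambient BW distance, which has a closed form, but whose geodesics generally violate the constraints.

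In this paper, we study the intrinsic distance on a constrained set. Chen's metric with $k=m$ is the BW metric restricted to the matrices with unit diagonal, and we show that his questions can be answered without using the form of this constraint. We work on an arbitrary spectrahedron, that is, an affine slice of the positive semi-definite cone. Examples are density matrices, Choi matrices of quantum channels, Toeplitz covariance matrices, and covariance matrices with prescribed zeros.

Our starting point is that the energy of a curve is convex in the matrix entries. This idea is not new. It underlies the work of Brenier \cite{Bre89} and Benamou and Brenier \cite{BB00}, it is used for optimal transport with affine constraints in \cite{BCNN}, and for monotone metrics it goes back to \cite{Petz96,LR99}. Convexity alone, however, allows minimizers to run into the boundary of the cone. We compute the remainder in the convexity inequality exactly and show that it controls the logarithms of the extreme eigenvalues. This keeps both geodesics and means away from the boundary.

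Our first contribution is a Cartan--Hadamard type theorem that involves no curvature assumption (Theorem \ref{thm:geo}). For every monotone metric and every spectrahedron, two positive definite points are joined by exactly one geodesic of positive definite matrices, and it is minimizing. The exponential map is a global diffeomorphism, and the squared distance is analytic and jointly convex.

Our second contribution is the converse (Theorem \ref{thm:class}). A mean kernel metric has unique, minimizing geodesics on every spectrahedron if and only if it is monotone or Euclidean. In particular, the affine-invariant and log-Euclidean metrics lose this property under suitable linear constraints.

Our third contribution concerns Fr\'echet means for monotone metrics (Theorems \ref{thm:mean} and \ref{thm:clt}). If a distribution has a finite second moment and gives positive mass to the positive definite matrices, then its mean is unique and positive definite, however widely the data are spread. If it gives them full mass, sample means are asymptotically normal at rate $n^{-1/2}$.

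Our last contribution returns to correlation matrices. For $k=m$, the logarithm at a nonsingular matrix is unique for every target, singular or not, and is found by a convex program. Whenever nonsingular matrices have positive mass, the central limit theorem holds, and a variant of Chen's algorithm converges linearly to the mean. If the eigenvalues of the data are bounded above and away from zero, the sample mean obeys an error bound with a dimension-free constant. For each $2\le k<m$, we show that neither logarithms nor means are unique in general. We make no uniqueness claim for the mean when all the data are singular.

Section \ref{sec:pre} collects the definitions. Section \ref{sec:geo} treats geodesics, Section \ref{sec:mean} treats means, and Section \ref{sec:corr} treats correlation matrices. Section \ref{sec:con} lists open problems. The proof of the converse is in the Appendix.

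\subsection{Notation}
Matrices are real or complex, with the field fixed throughout; correlation matrices are real. We write $\ip{A}{B}=\operatorname{Re}\tr(A^*B)$, and $\|\cdot\|_\F$ and $\|\cdot\|$ for the Frobenius and operator norms. The extreme eigenvalues of a self-adjoint matrix are $\lmin$ and $\lmax$. The rows of $X,Y,V$ are $x_i,y_i,v_i$. As in \cite{Chen}, $\Corr(m)$, $\Corr(m,[k])$ and $\Corr(m,k)$ are the sets of $m\times m$ correlation matrices of any rank, of rank at most $k$, and of rank exactly $k$. We assume $m\ge2$ for these sets. The BW distance between positive semi-definite matrices is
\[
\dbw(Z,A)=\min\{\|X-Y\|_\F : X,Y\text{ square},\ XX^*=Z,\ YY^*=A\}.
\]
The symbols $D$ and $D^2$ denote ordinary derivatives, and convexity always refers to straight segments of matrices.

\section{Preliminary}\label{sec:pre}

Section \ref{sec:kernel} introduces the spaces and metrics, and Section \ref{sec:quot} places the quotient geometry of correlation matrices among them. We use standard facts of Riemannian and metric geometry from \cite{doC,BBI}.

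\subsection{Spectrahedra and mean kernel metrics}\label{sec:kernel}

A \emph{spectrahedron} $\cK$ is the set of positive semi-definite matrices in a real affine space of self-adjoint matrices. We always assume that its positive definite part $\Ko$ is non-empty. The set $\cK$ may be unbounded.

Let $M(x,y)$ be a smooth mean of two positive numbers: symmetric, homogeneous of degree one, non-decreasing, and with $M(x,x)=x$. Let $p\in\RR$. The associated \emph{mean kernel metric} \cite{HP09} is defined, for matrices of every size, by
\begin{equation}\label{eq:L}
L(Z,H)=g_Z(H,H)=\frac14\sum_{i,j}\frac{|H_{ij}|^2}{M(\lambda_i,\lambda_j)^p},
\end{equation}
where $H$ is written in an orthonormal eigenbasis of $Z\succ0$ with eigenvalues $\lambda_i$. The value $p=0$ gives the Euclidean metric. For $p=2$, the geometric and logarithmic means give the affine-invariant and log-Euclidean metrics, up to scale.

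The metric is \emph{monotone} if $p=1$ and $M(\cdot,1)$ is operator monotone. By Petz's theorem \cite{Petz96}, these are, up to normalization, the metrics contracted by all quantum channels. Applying the integral representation of operator monotone functions \cite{KA80} to $x/M(x,1)$ gives a probability measure $\nu$ on $[0,1]$ such that
\begin{equation}\label{eq:nu}
\frac1{M(x,y)}=\int_0^1\frac{d\nu(s)}{(1-s)x+sy}.
\end{equation}
The BW metric has $\nu=\delta_{1/2}$, and the BKM metric has $\nu$ uniform. Symmetrizing \eqref{eq:nu} shows that $M(x,y)\le(x+y)/2$, so every monotone metric dominates the BW metric. The Riemannian distance of the latter on the cone is $\dbw$ \cite{BJL19}.

We restrict $g$ to $\Ko$ and write $d$ for the induced Riemannian distance. Thus $d^2(Z,A)$ is the infimum of the energy
\[
E(\beta)=\int_0^1L(\beta,\dot\beta)\,dt
\]
over piecewise $C^1$ curves $\beta:[0,1]\to\Ko$ from $Z$ to $A$. We put $f_A=d^2(\cdot,A)$. A \emph{geodesic in $\Ko$} is a solution $[0,1]\to\Ko$ of the geodesic equation of the restricted metric.

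\subsection{The quotient geometry of correlation matrices}\label{sec:quot}

For $2\le k\le m$ and $Z,A\in\Corr(m,[k])$, Chen's distance is
\[
d^{\mathrm{orb},k}(Z,A)^2=\min\Big\{\sum_{i=1}^m\arccos^2\ip{x_i}{y_i} : X,Y\in\RR^{m\times k},\ XX^\top=Z,\ YY^\top=A\Big\}.
\]
We use three facts from \cite[Propositions 3.2, 3.5 and 4.2]{Chen}. This distance induces the Euclidean topology. Minimizing geodesics between points of $\Corr(m,k)$ stay in $\Corr(m,k)$. On that stratum, $d^{\mathrm{orb},k}$ is the distance of the Riemannian metric for which $X\mapsto XX^\top$ is a Riemannian submersion from the rank-$k$ part of the product of spheres.

\begin{proposition}\label{prop:id}
For $k=m$, Chen's Riemannian metric on $\Corr(m,m)$ is the restriction of the BW metric.
\end{proposition}

\begin{proof}
Let $Z=XX^\top$ be nonsingular. A vector $V$ is horizontal at $X$ when $X^\top V$ is symmetric and $\diag(VX^\top)=0$. Equivalently, $V=GX$ with $G$ symmetric and $\diag(GZ)=0$. Its image is $H=GZ+ZG$. In an eigenbasis of $Z$ we have $H_{ij}=(\lambda_i+\lambda_j)G_{ij}$, so $\|V\|_\F^2=\tr(GZG)=\frac12\sum_{i,j}H_{ij}^2/(\lambda_i+\lambda_j)$. This is \eqref{eq:L} for the arithmetic mean and $p=1$.
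\end{proof}

\section{Riemannian geometry of spectrahedra}\label{sec:geo}

Section \ref{sec:energy} derives an identity that compares a geodesic with any other curve. Section \ref{sec:exp} deduces the global theorem, and Section \ref{sec:class} states its converse. Except in Section \ref{sec:class} and the Appendix, $g$ is monotone from now on.

\subsection{An energy identity}\label{sec:energy}

For $s\in[0,1]$, let $J_{Z,s}$ be the operator $S\mapsto(1-s)ZS+sSZ$ on square matrices. It is self-adjoint, linear in $Z$, and bounded below by $\lmin(Z)$. For a family of matrices $S=(S_s)$, put
\[
|S|^2=\int\|S_s\|_\F^2\,d\nu(s),\qquad |S|_Z^2=\int\ip{S_s}{J_{Z,s}S_s}\,d\nu(s)\ \ge\ \lmin(Z)|S|^2 .
\]
We call $S_s=\frac12J_{Z,s}^{-1}H$ the \emph{potential} of $(Z,H)$. By \eqref{eq:nu}, $L(Z,H)=|S|_Z^2$, and $L$ is real-analytic. Moreover,
\begin{equation}\label{eq:crude}
|S|\le\frac{\|H\|_\F}{2\lmin(Z)},\qquad L(Z,H)\le\frac{\|H\|_\F^2}{4\lmin(Z)}.
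\end{equation}
The potential of a curve $\gamma$ is the potential $S(t)$ of $(\gamma(t),\dot\gamma(t))$, and $\|S\|_2^2=\int_0^1|S(t)|^2dt$.

\begin{proposition}\label{prop:eig}
A piecewise $C^1$ curve $\gamma:[0,1]\to\Ko$ with potential $S$ satisfies
\begin{equation}\label{eq:ode}
\dot\gamma=K_S\gamma+\gamma K_S^*,\qquad K_S=\int\big((1-s)S_s^*+sS_s\big)\,d\nu(s),
\end{equation}
and $\|K_S\|_\F\le|S|$. For all $t$, the numbers $\log\lmin(\gamma(t))$ and $\log\lmax(\gamma(t))$ differ from their values at $t=0$ by at most $2\|S\|_2$.
\end{proposition}

\begin{proof}
For every $s$ we have $\dot\gamma=2(1-s)\gamma S_s+2sS_s\gamma$. Taking the self-adjoint part and integrating in $s$ gives \eqref{eq:ode}. Hence $\gamma(t)=U(t)\gamma(0)U(t)^*$, where $\dot U=K_SU$ and $U(0)=I$. By Gr\"onwall's inequality, $\|U(t)\|$ and $\|U(t)^{-1}\|$ are at most $\exp\|S\|_2$.
\end{proof}

\begin{proposition}\label{prop:energy}
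The function $L$ is jointly convex. If $\gamma$ is a geodesic in $\Ko$ with potential $S$, and $\beta:[0,1]\to\Ko$ is any piecewise $C^1$ curve with potential $R$, then
\begin{equation}\label{eq:energy}
E(\beta)=E(\gamma)+2\Big[g_\gamma(\dot\gamma,\beta-\gamma)\Big]_0^1+\int_0^1|R-S|_{\beta}^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ and $R$ be the potentials of $(Z,H)$ and $(Z',H')$. Since $H'=2J_{Z',s}R_s$, expanding the square gives
\[
L(Z',H')=\Big(\int\ip{S_s}{H'}\,d\nu(s)-|S|_{Z'}^2\Big)+|R-S|_{Z'}^2 .
\]
The term in parentheses is linear in $(Z',H')$, is at most $L(Z',H')$, and equals it at $(Z,H)$. It is therefore the first-order Taylor polynomial of $L$ at $(Z,H)$, and $L$ is convex. Now take $(Z,H)=(\gamma,\dot\gamma)$ and $(Z',H')=(\beta,\dot\beta)$, and integrate in $t$:
\[
E(\beta)=E(\gamma)+DE(\gamma)[\beta-\gamma]+\int_0^1|R-S|_\beta^2\,dt .
\]
Because the constraints are affine, $\beta-\gamma$ is tangent to $\Ko$ along $\gamma$. The first variation formula for the geodesic $\gamma$ reduces the middle term to the boundary term in \eqref{eq:energy}.
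\end{proof}

The remainder in \eqref{eq:energy} is weighted by the comparison curve $\beta$, which we are free to choose. It therefore bounds $S$ even when nothing is known about the eigenvalues of $\gamma$.

\subsection{Exponential and logarithmic map}\label{sec:exp}

Let $\mathcal D_Z$ be the open set of tangent vectors at $Z$ whose geodesics remain in $\Ko$ on $[0,1]$.

\begin{theorem}\label{thm:geo}
Let $g$ be a monotone metric and $\cK$ a spectrahedron.
\begin{enumerate}
\item Any two points of $\Ko$ are joined by exactly one geodesic in $\Ko$, and it is minimizing.
\item For every $Z\in\Ko$, the map $\Exp_Z:\mathcal D_Z\to\Ko$ is a real-analytic diffeomorphism.
\item The function $d^2$ is real-analytic and jointly convex on $\Ko\times\Ko$, and $D^2f_A(Z)$ is positive definite for all $Z,A\in\Ko$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Minimality and uniqueness.} Let $\gamma$ be a geodesic in $\Ko$, and let $\beta$ have the same endpoints. By \eqref{eq:energy}, $E(\beta)\ge E(\gamma)$. Equality forces $K_R=K_S$ almost everywhere. Then $\beta$ and $\gamma$ solve the same linear equation \eqref{eq:ode} with the same initial value, so $\beta=\gamma$. Thus every geodesic is the unique minimizer between its endpoints, and $\Exp_Z$ is injective. Every geodesic extends slightly within $\Ko$, and the extension is still minimizing. A geodesic does not minimize past a conjugate point, so $\Exp_Z$ is a local diffeomorphism and its image is open.

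\emph{Existence.} Let $\gamma$ be a geodesic from $Z$ to $A$, and suppose $Z,A\succeq\lambda I$ with $\lambda>0$. Take $\beta$ to be the straight segment from $Z$ to $A$. By \eqref{eq:energy} and \eqref{eq:crude},
\[
\lambda\|R-S\|_2^2\le E(\beta)\le\frac{\|A-Z\|_\F^2}{4\lambda},\qquad \|R\|_2\le\frac{\|A-Z\|_\F}{2\lambda}.
\]
Hence $\|S\|_2\le\|A-Z\|_\F/\lambda$, and Proposition \ref{prop:eig} gives
\begin{equation}\label{eq:apriori}
\lmin(Z)e^{-2\|A-Z\|_\F/\lambda}I\preceq\gamma(t)\preceq\lmax(Z)e^{2\|A-Z\|_\F/\lambda}I .
\end{equation}
Now suppose $\Exp_Z(H_n)\to A\in\Ko$. By \eqref{eq:apriori}, the corresponding geodesics lie in one compact subset of $\Ko$. Their speeds are bounded, because they are minimizing. A subsequence of $(H_n)$ therefore converges to some $H\in\mathcal D_Z$ with $\Exp_Z(H)=A$. The image of $\Exp_Z$ is thus both open and closed in the connected set $\Ko$. Since $g$ is analytic, this proves 1 and 2.

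\emph{The squared distance.} The map $(Z,H)\mapsto(Z,\Exp_ZH)$ is an analytic diffeomorphism onto $\Ko\times\Ko$, so $d^2(Z,A)=L(Z,\Log_ZA)$ is analytic. It is jointly convex, because a convex combination of two curves in $\Ko$ stays in $\Ko$ and $E$ is convex. Finally, let $\gamma$ and $\beta$ be the geodesics from $Z$ and from a nearby point $Z'$ to $A$. Then \eqref{eq:energy} reads
\[
f_A(Z')=f_A(Z)+Df_A(Z)[Z'-Z]+\int_0^1|R-S|_\beta^2\,dt,
\]
where $Df_A(Z)=-2g_Z(\Log_ZA,\cdot)$. The difference $h=\beta-\gamma$ satisfies $h(1)=0$ and
\[
\dot h=K_Sh+hK_S^*+K_{R-S}\beta+\beta K_{R-S}^* .
\]
By \eqref{eq:apriori}, $\beta$ lies in a fixed compact subset of $\Ko$. Gr\"onwall's inequality gives $\|Z'-Z\|_\F\le c\|R-S\|_2$, with $c$ independent of $Z'$ near $Z$. The remainder is therefore at least a positive multiple of $\|Z'-Z\|_\F^2$.
\end{proof}

\subsection{The metrics with this property}\label{sec:class}

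Within the family \eqref{eq:L}, Theorem \ref{thm:geo} extends only to the Euclidean metric.

\begin{theorem}\label{thm:class}
For a mean kernel metric, the following are equivalent.
\begin{enumerate}
\item On every spectrahedron of every size, any two points of $\Ko$ are joined by exactly one geodesic in $\Ko$, and it is minimizing.
\item The metric is Euclidean ($p=0$) or monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=0$ the geodesics are straight segments, so 2 implies 1 by Theorem \ref{thm:geo}. The converse is proved in Appendix \ref{app}.
\end{proof}

\section{Fr\'echet means on spectrahedra}\label{sec:mean}

Data may be singular, so Section \ref{sec:compl} first extends $d$ to all of $\cK$. Section \ref{sec:uniq} proves uniqueness of the mean, and Section \ref{sec:clt} proves the central limit theorem. Throughout, we fix $B\in\Ko$ and write $Z_\epsilon=(1-\epsilon)Z+\epsilon B$.

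\subsection{Distance}\label{sec:compl}

\begin{proposition}\label{prop:compl}
The distance $d$ extends continuously to $\cK\times\cK$. The space $(\cK,d)$ is a geodesic metric space with the Euclidean topology and compact closed balls, and $d^2$ is jointly convex.
\end{proposition}

\begin{proof}
For $Z\in\cK$ we have $Z_\epsilon\succeq\epsilon B$. Integrating the speed bound from \eqref{eq:crude} along the segment gives
\[
d(Z_\epsilon,Z_{\epsilon'})\le\lmin(B)^{-1/2}\,\|B-Z\|_\F\,\big|\sqrt\epsilon-\sqrt{\epsilon'}\big|,\qquad 0<\epsilon,\epsilon'\le1 .
\]
Hence $d(Z_\epsilon,A_\epsilon)$ converges as $\epsilon\to0$, uniformly on bounded subsets of $\cK\times\cK$. The limit is continuous, extends $d$, satisfies the triangle inequality, and has a convex square. It also dominates $\dbw$. So it is a distance with the Euclidean topology, and its closed balls are compact. Thus $(\cK,d)$ is the completion of the length space $\Ko$, and a length space with compact closed balls is geodesic.
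\end{proof}

\subsection{Existence and uniqueness}\label{sec:uniq}

Let $P$ be a Borel probability measure on $\cK$ with a finite second moment, $\int d^2(B,A)\,dP(A)<\infty$. This is automatic when $\cK$ is bounded. A \emph{Fr\'echet mean} of $P$ is a minimizer over $\cK$ of
\[
F(Z)=\int f_A(Z)\,dP(A).
\]
The function $F$ is continuous and convex, and its sublevel sets are compact. So means exist, they form a convex set, and every local minimizer is a mean.

\begin{theorem}\label{thm:mean}
Let $g$ be monotone, and let $P$ have a finite second moment and satisfy $P(\Ko)>0$. Then $P$ has exactly one Fr\'echet mean $\bar Z$, and $\bar Z$ is positive definite.
\end{theorem}

\begin{proof}
Let $Z\in\cK$ be singular, and put $\varphi_A(\epsilon)=f_A(Z_\epsilon)$. This function is continuous and convex on $[0,1]$.

Fix $A\in\Ko$. Apply \eqref{eq:energy} to the geodesic from $Z_\epsilon$ to $A$, with potential $S^\epsilon$, and to the segment $\beta$ from $B$ to $A$. This segment does not depend on $\epsilon$, and $\beta\succeq\lambda I$ for some $\lambda>0$. Since $B-Z_\epsilon=(1-\epsilon)(B-Z)$, we obtain
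\[
(1-\epsilon)\varphi_A'(\epsilon)=Df_A(Z_\epsilon)[B-Z_\epsilon]\le E(\beta)-\lambda\|R-S^\epsilon\|_2^2 .
\]
By Proposition \ref{prop:eig},
\[
\|S^\epsilon\|_2\ge\frac12\log\frac{\lmin(A)}{\lmin(Z_\epsilon)}\longrightarrow\infty\qquad(\epsilon\to0).
\]
Therefore $(\varphi_A(\epsilon)-\varphi_A(0))/\epsilon\le\varphi_A'(\epsilon)\to-\infty$.

For every $A\in\cK$, this difference quotient decreases as $\epsilon\downarrow0$, and it is at most the integrable function $f_A(B)-f_A(Z)$. Monotone convergence and $P(\Ko)>0$ give $(F(Z_\epsilon)-F(Z))/\epsilon\to-\infty$. So $Z$ is not a mean, and all means lie in $\Ko$. On $\Ko$, the function $F$ is strictly convex by Theorem \ref{thm:geo} and $P(\Ko)>0$.
\end{proof}

\begin{corollary}\label{cor:bdry}
If $Z\in\Ko$ and $A\in\cK$, there is exactly one minimizing geodesic $\gamma:[0,1]\to\cK$ from $Z$ to $A$, and $\gamma(t)\in\Ko$ for $t<1$.
\end{corollary}

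\begin{proof}
One exists by Proposition \ref{prop:compl}. By the triangle inequality, $\gamma(t)$ is a Fr\'echet mean of $(1-t)\delta_Z+t\delta_A$. Apply Theorem \ref{thm:mean}.
\end{proof}

\subsection{Central limit theorem}\label{sec:clt}

Let $A_1,A_2,\dots$ be independent with law $P$, and let $\hat Z_n$ minimize $F_n=\frac1n\sum_{j\le n}f_{A_j}$. Once the sample contains a positive definite matrix, $\hat Z_n$ is unique. Central limit theorems on manifolds usually assume uniqueness of the mean and invertibility of a Hessian \cite{BP05}. Here both are conclusions.

\begin{theorem}\label{thm:clt}
In the setting of Theorem \ref{thm:mean}, suppose that $f_A$ is $C^2$ on $\Ko$ for $P$-almost every $A$. This holds, in particular, if $P(\Ko)=1$. Then $\cH=D^2F(\bar Z)$ is positive definite, $\hat Z_n\to\bar Z$ almost surely, and
\[
\sqrt n\,(\hat Z_n-\bar Z)\Longrightarrow N(0,\cH^{-1}\Sigma\cH^{-1}),
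\]
where $\Sigma$ is the covariance of $Df_A(\bar Z)$ under $P$.
\end{theorem}

\begin{proof}
Let $C\subset\Ko$ be a closed Euclidean ball about $\bar Z$. We first show that, for a constant $c$ independent of $A$,
\begin{equation}\label{eq:hess}
0\preceq D^2f_A(Z)\preceq c\,(1+d(B,A))\,I,\qquad Z\in C .
\end{equation}
The lower bound is convexity. Choose $r>0$ such that the closed $r$-neighborhood of $C$ for $d$ is a compact subset of $\Ko$. Let $A\in\Ko$. If $d(Z,A)\le r$, the upper bound follows from compactness. Otherwise, let $A'$ be the point at distance $r$ from $Z$ on the geodesic to $A$. Then $f_A\le(d(\cdot,A')+d(A',A))^2$, with equality at $Z$. Hence
\[
D^2f_A(Z)\preceq D^2f_{A'}(Z)+2d(A',A)\,D^2\big[d(\cdot,A')\big](Z).
\]
Both Hessians on the right are bounded on the compact set of pairs $(Z,A')$ with $Z\in C$ and $d(Z,A')=r$. This proves \eqref{eq:hess} for $A\in\Ko$. The upper bound says that $f_A$ minus a quadratic function is concave on $C$. It therefore passes to the limit $f_{A_\epsilon}\to f_A$, and \eqref{eq:hess} holds whenever $f_A$ is $C^2$.

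Since $d(\cdot,A)$ is $1$-Lipschitz for $d$, the norm of $Df_A(Z)$ is at most a constant times $d(Z,A)$ on $C$. So $\Sigma$ is finite. By dominated convergence, $F$ is $C^2$ near $\bar Z$, the vector $Df_A(\bar Z)$ has mean zero, and $\cH=\int D^2f_A(\bar Z)\,dP$. This matrix is positive definite by Theorem \ref{thm:geo} and $P(\Ko)>0$.

By the uniform law of large numbers, almost surely $F_n\to F$ and $D^2F_n\to D^2F$ uniformly on $C$. As $F_n$ is convex and $\bar Z$ is the only minimizer of $F$, it follows that $\hat Z_n\to\bar Z$. For large $n$ we then have
\[
0=DF_n(\hat Z_n)=DF_n(\bar Z)+(\cH+o(1))(\hat Z_n-\bar Z).
\]
The ordinary central limit theorem for $DF_n(\bar Z)$ finishes the proof.
\end{proof}

\section{Geodesics and means of correlation matrices}\label{sec:corr}

We now take $\cK=\Corr(m)$ with the BW metric. By Proposition \ref{prop:id} and continuity, $d=d^{\mathrm{orb},m}$ on all of $\Corr(m)$. Comparing arcs with chords in each row gives $\dbw\le d\le\frac\pi2\dbw$. Theorem \ref{thm:mean} and Corollary \ref{cor:bdry} already give uniqueness of means and of logarithms. Section \ref{sec:log} makes the logarithm explicit, Section \ref{sec:rate} bounds the error of the sample mean, and Section \ref{sec:alg} computes the mean. Section \ref{sec:low} shows that $k=m$ is necessary.

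\subsection{Logarithmic map and distance}\label{sec:log}

Let $Z=XX^\top$ be nonsingular. As in Proposition \ref{prop:id}, we identify tangent vectors at $Z$ with symmetric matrices $G$ such that $\diag(GZ)=0$. Let $\theta_i=(GZG)_{ii}^{1/2}$ be the norm of the $i$-th row of $V=GX$, and let $\Theta=\diag(\theta_i)$. When all $\theta_i<\pi$, put
\[
w_i=\frac{\theta_i}{\sin\theta_i},\qquad W=\diag(w_i),\qquad T=G+\Theta\cot\Theta .
\]
Such expressions are extended to $\theta_i=0$ by continuity.

\begin{proposition}\label{prop:log}
Let $Z\in\Corr(m,m)$ and $A\in\Corr(m)$. There is exactly one tangent vector $G$ at $Z$ such that
\begin{equation}\label{eq:log}
\max_i\theta_i<\pi,\qquad T\succeq0,\qquad TZT=WAW .
\end{equation}
It is the initial velocity $\Log_ZA$ of the minimizing geodesic to $A$, and it satisfies
\begin{equation}\label{eq:bounds}
1\le w_i\le\pi\lmin(Z)^{-1/2},\qquad \theta_i\le\pi-\lmin(A)^{1/2},\qquad T\succeq\lmin(A)^{1/2}Z^{-1/2}.
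\end{equation}
\end{proposition}

\begin{proof}
The horizontal geodesic with velocity $GX$ moves each row along a great circle. For $t>0$ with $t\max_i\theta_i<\pi$, it is
\[
X_t=\Theta^{-1}\sin(t\Theta)\,T_tX,\qquad T_t=G+\Theta\cot(t\Theta).
\]
Let $G$ be the initial velocity of the geodesic in Corollary \ref{cor:bdry}, so that $X_t$ is nonsingular for $t<1$. The matrix $T_t$ is positive definite for small $t$, and hence for all $t<\min(1,\pi/\max_i\theta_i)$. If $\max_i\theta_i\ge\pi$, a diagonal entry of $T_t$ would tend to $-\infty$ on this interval. So $\max_i\theta_i<\pi$, $T=T_1\succeq0$, and $Y=X_1=W^{-1}TX$ is a factor of $A$. This is \eqref{eq:log}.

Conversely, suppose \eqref{eq:log} holds. The diagonal entries of $T_t$ decrease strictly in $t$, so $T_t\succ0$ for $t<1$. By Theorem \ref{thm:geo} and continuity, $X_tX_t^\top$ is a minimizing geodesic from $Z$ to $A$. It is unique by Corollary \ref{cor:bdry}.

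For the bounds, let $u=X^{-1}e_i$. Then $\|u\|^2=(Z^{-1})_{ii}$, $\ip{x_i}{u}=1$, and $G_{ii}=\ip{v_i}{u}$. Since $v_i\perp x_i$, we get $|G_{ii}|\le\theta_i((Z^{-1})_{ii}-1)^{1/2}$. If $\theta_i>\pi/2$, the inequality $T_{ii}\ge0$ now gives $\cot^2\theta_i\le(Z^{-1})_{ii}-1$, so $\sin^2\theta_i\ge\lmin(Z)$. Hence
\[
w_i\le\pi\lmin(Z)^{-1/2},\qquad \theta_i\le\pi-\lmin(Z)^{1/2}.
\]
Both inequalities are trivial if $\theta_i\le\pi/2$, since $\lmin(Z)\le1$. If $A$ is nonsingular, the reversed geodesic has the same $\theta_i$, which gives the second bound in \eqref{eq:bounds}. If $A$ is singular, that bound follows from $\theta_i<\pi$. Finally,
\[
(Z^{1/2}TZ^{1/2})^2=Z^{1/2}WAWZ^{1/2}\succeq\lmin(A)Z,
\]
and the square root is operator monotone.
\end{proof}

\begin{proposition}\label{prop:convex}
Let $Z\in\Corr(m,m)$, $A\in\Corr(m)$, and $G=\Log_ZA$.
\begin{enumerate}
\item The squared distance is the value of a convex program,
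\begin{equation}\label{eq:prog}
d^2(Z,A)=\min\Big\{\sum_i\arccos^2C_{ii}:\begin{pmatrix}Z&C\\C^\top&A\end{pmatrix}\succeq0\Big\}.
\end{equation}
Every minimizer has $C_{ii}=\cos\theta_i$, and
\begin{equation}\label{eq:G}
G=Z^{-1/2}\big(Z^{1/2}WAWZ^{1/2}\big)^{1/2}Z^{-1/2}-\Theta\cot\Theta .
\end{equation}
\item For every $Z'\in\Corr(m)$,
\begin{equation}\label{eq:key}
f_A(Z')\ge f_A(Z)-\ip{G}{Z'-Z}+\sqrt{\frac{\lmin(A)}{\lmax(Z)}}\;\dbw(Z,Z')^2 .
\end{equation}
\item The function $f_A$ is real-analytic on $\Corr(m,m)$, even if $A$ is singular.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\arccos^2$ is strictly convex on $[-1,1]$, because its derivative at $\cos\theta$ is $-2\theta/\sin\theta$. Also $\sum_iw_i\cos\theta_i=\tr(TZ)$. So for all $c_1,\dots,c_m\in[-1,1]$,
\begin{equation}\label{eq:tangent}
\sum_i\arccos^2c_i\ge f_A(Z)+2\tr(TZ)-2\sum_iw_ic_i .
\end{equation}
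Let $Y=W^{-1}TX$. The feasible matrices in \eqref{eq:prog} are $C=XQY^\top$ with $\|Q\|\le1$. For these, $\tr(WC)=\tr(QX^\top TX)\le\tr(TZ)$, since $T\succeq0$. By \eqref{eq:tangent}, the objective is at least $f_A(Z)$, and $Q=I$ attains this value. Strict convexity determines the diagonal of a minimizer, and solving \eqref{eq:log} for $T$ gives \eqref{eq:G}.

For part 2, choose a factor $X'$ of $Z'$ with $f_A(Z')=\sum_i\arccos^2\ip{x_i'}{y_i}$. Since $WY=TX$, inequality \eqref{eq:tangent} gives
\[
f_A(Z')\ge f_A(Z)+2\tr(TZ)-2\ip{X'}{TX}=f_A(Z)-\ip{T}{Z'-Z}+\|T^{1/2}(X'-X)\|_\F^2 .
\]
The matrix $Z'-Z$ has zero diagonal, so $\ip{T}{Z'-Z}=\ip{G}{Z'-Z}$. Now use \eqref{eq:bounds}.

For part 3, write $A=Y_0Y_0^\top$ with $Y_0$ of full column rank. Treat $w\in(0,\infty)^m$ as a variable, and define
\[
N(Z,w)=\tr\big(Y_0^\top WZWY_0\big)^{1/2},\qquad T(Z,w)=WY_0\big(Y_0^\top WZWY_0\big)^{-1/2}Y_0^\top W .
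\]
Both are analytic, and $T(Z,w)$ is the unique positive semi-definite solution of $TZT=WAW$. The function $N$ is the nuclear norm of $X^\top WY_0$, so it is convex in $w$. Moreover,
\[
c_i:=\partial_{w_i}N=(TZ)_{ii}/w_i=\ip{x_i}{y_i}\in[-1,1],
\]
where $Y=W^{-1}TX$ has unit rows.

Define $\omega(\cos\theta)=\theta/\sin\theta$. This function extends analytically to a neighborhood of $(-1,1]$, and $\omega'<0$ on $(-1,1]$. The weights of the logarithm solve the system $w_i=\omega(c_i)$. Conversely, given a solution, put $\theta_i=\arccos c_i$ and $G=T-\Theta\cot\Theta$. The rows of $GX$ are $w_i(y_i-c_ix_i)$, which are orthogonal to $x_i$ and have norm $\theta_i$. So $G$ satisfies \eqref{eq:log}. The Jacobian of the system in $w$ is $I+\diag(-\omega'(c_i))D_w^2N$, which is invertible because $D_w^2N\succeq0$. By the implicit function theorem, $w$ is analytic in $Z$. Hence so are $G$ and $f_A(Z)=\tr(GZG)$.
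\end{proof}

Part 3 verifies the smoothness hypothesis of Theorem \ref{thm:clt}, and the moment condition holds by compactness.

\begin{corollary}
In $(\Corr(m),d^{\mathrm{orb},m})$, every distribution that gives positive mass to the nonsingular matrices has a unique Fr\'echet mean. This mean is nonsingular, and the conclusions of Theorem \ref{thm:clt} hold.
\end{corollary}

\subsection{A dimension-free error bound}\label{sec:rate}

We write $\EE_P$ for the average over $A\sim P$. By Proposition \ref{prop:convex}, $Df_A(Z)=-\ip{G}{\cdot}$ on symmetric matrices with zero diagonal. At $Z=\bar Z$, the matrix $\EE_PG$ is therefore diagonal. Since $\diag((\EE_PG)\bar Z)=0$, it follows that
\begin{equation}\label{eq:stat}
\EE_P\Log_{\bar Z}A=0 .
\end{equation}
The next result is an analogue of the parametric rates for Wasserstein barycenters in \cite{LPRS}.

\begin{theorem}
Let $0<\lambda\le\Lambda$, and suppose that $\lambda I\preceq A\preceq\Lambda I$ for $P$-almost every $A\in\Corr(m)$. Put $b=\pi\sqrt\Lambda/\lambda$ and $\sigma^2=F(\bar Z)$. Then $\lambda I\preceq\bar Z\preceq b^2I$, and for all $m$ and $n$,
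\[
\EE\,d^2(\hat Z_n,\bar Z)\le\frac{\pi^6\Lambda^2}{\lambda^6}\cdot\frac{\sigma^2}{n}.
\]
\end{theorem}

\begin{proof}
Take logarithms at $\bar Z=XX^\top$. By \eqref{eq:stat}, the matrix $\Delta=\EE_PT$ equals $\EE_P(\Theta\cot\Theta)$. It is diagonal, and $\Delta\preceq I$. By \eqref{eq:bounds}, $\Delta\succeq\sqrt\lambda\,\bar Z^{-1/2}$, so $\bar Z\succeq\lambda I$. Jensen's inequality gives $(\bar Z^{-1/2})_{ii}\ge\bar Z_{ii}^{-1/2}=1$, so $\Delta\succeq\sqrt\lambda I$. Now $\Delta X=\EE_P(WY)$, with $\|W\|\le\pi/\sqrt\lambda$ and $\|Y\|\le\sqrt\Lambda$. Hence $\|X\|\le b$. The same bounds hold for $\hat Z_n$, which is the mean of the empirical measure.

Let $\hat G=\frac1n\sum_j\Log_{\bar Z}A_j$ and $\delta=\dbw(\hat Z_n,\bar Z)$. Using optimally aligned factors, $\|\hat Z_n-\bar Z\|_\F\le2b\delta$. Average \eqref{eq:key} over the sample and use $F_n(\hat Z_n)\le F_n(\bar Z)$:
\[
\frac{\sqrt\lambda}{b}\,\delta^2\le\ip{\hat G}{\hat Z_n-\bar Z}\le2b\delta\,\|\hat G\|_\F\le\frac{2b\delta}{\sqrt\lambda}\,\|\hat GX\|_\F .
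\]
Thus $d(\hat Z_n,\bar Z)\le\frac\pi2\delta\le\pi b^2\lambda^{-1}\|\hat GX\|_\F$. By \eqref{eq:stat} and independence, $\EE\|\hat GX\|_\F^2=\sigma^2/n$.
\end{proof}

\subsection{Computing the mean}\label{sec:alg}

Chen's algorithm alternates between aligning the factors and averaging their rows on the sphere \cite[Section 4.3]{Chen}. Algorithm \ref{alg} modifies it in two ways. The alignment is solved exactly through \eqref{eq:prog}, and the averaging phase is a single gradient step of unit size. This is the counterpart of the fixed-point iteration for BW barycenters \cite{ABCM}. As in the analyses \cite{CMRS,Afh26} of that iteration and its projected version, we combine a descent inequality with a lower bound on the eigenvalues of the iterates.

\begin{algorithm}[ht]
\caption{Unit-step gradient descent for the Fr\'echet mean in $\Corr(m)$}\label{alg}
\begin{algorithmic}
\REQUIRE a distribution $P$, such as a weighted sample, and a nonsingular $X_0$ with unit rows.
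\FOR{$j=0,1,2,\dots$}
\STATE Put $Z_j=X_jX_j^\top$.
\STATE Compute $\bar G=\EE_P\Log_{Z_j}A$ from \eqref{eq:prog} and \eqref{eq:G}.
\STATE Obtain $X_{j+1}$ by applying the spherical exponential map at each row of $X_j$ to the corresponding row of $\bar GX_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Suppose $P$ gives positive mass to the nonsingular correlation matrices, and put
\[
\alpha=\EE_P\lmin(A)^{1/2}>0,\qquad \mu=\min\Big\{\lmin(Z_0),\ \frac{\alpha^8}{\pi^4m}\Big\}.
\]
With exact logarithms, the iterates of Algorithm \ref{alg} satisfy $Z_j\succeq\mu I$ and
\[
\frac{4\alpha}{\pi^2\sqrt m}\,d^2(Z_j,\bar Z)\le F(Z_j)-F(\bar Z)\le\Big(1-\frac{\alpha\mu}{m^{3/2}}\Big)^j\big(F(Z_0)-F(\bar Z)\big).
\]
\end{theorem}

\begin{proof}
Consider one step, from a nonsingular $Z=XX^\top$ to $Z_+=X_+X_+^\top$. Put $\bar V=\bar GX$, and let $\bar\theta_i$ be the norms of its rows.

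\emph{Eigenvalues.} By \eqref{eq:bounds}, $\bar\theta_i\le\EE_P\theta_i\le\pi-\alpha$. We have
\[
X_+=\bar\Theta^{-1}\sin(\bar\Theta)\,T_+X,\qquad T_+=\bar G+\bar\Theta\cot\bar\Theta .
\]
The function $\theta\cot\theta$ is concave and decreasing on $[0,\pi)$. By Jensen's inequality and \eqref{eq:bounds}, $T_+\succeq\EE_PT\succeq\alpha Z^{-1/2}$. Also $\sin\bar\theta_i/\bar\theta_i\ge1-\bar\theta_i/\pi\ge\alpha/\pi$. Since $\lmax(Z)\le m$,
\[
\|X_+^{-1}\|\le\frac\pi\alpha\|Z^{-1/2}T_+^{-1}\|\le\frac\pi\alpha\|Z^{-1/4}\|\,\|Z^{-1/4}T_+^{-1}Z^{-1/4}\|\,\|Z^{1/4}\|\le\frac{\pi m^{1/4}}{\alpha^2}\|X^{-1}\|^{1/2}.
\]
By induction, $\|X_j^{-1}\|\le\max\{\|X_0^{-1}\|,\pi^2\sqrt m/\alpha^4\}$. That is, $Z_j\succeq\mu I$.

\emph{Descent.} The exponential map of the unit sphere is $1$-Lipschitz. So $d(Z_+,A)\le\|\bar V-V\|_\F$, where $V=(\Log_ZA)X$. Squaring and averaging gives $F(Z_+)\le F(Z)-\|\bar V\|_\F^2$.

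\emph{Rate.} Let $\delta=\dbw(Z,\bar Z)$, so that $\|\bar Z-Z\|_\F\le2\sqrt m\,\delta$. Averaging \eqref{eq:key} with $Z'=\bar Z$ gives
\[
F(Z)-F(\bar Z)\le2\sqrt m\,\delta\|\bar G\|_\F-\frac{\alpha}{\sqrt m}\delta^2\le\frac{m^{3/2}}{\alpha}\|\bar G\|_\F^2\le\frac{m^{3/2}}{\alpha\mu}\|\bar V\|_\F^2 .
\]
Together with the descent inequality, this proves the upper bound. The lower bound follows by averaging \eqref{eq:key} at the base point $\bar Z$ and using \eqref{eq:stat} and $d\le\frac\pi2\dbw$.
\end{proof}

\subsection{Non-uniqueness for $k<m$}\label{sec:low}

Uniqueness fails for every smaller rank parameter. The obstruction is topological, and is related to the holonomy computed in \cite{BLP}.

\begin{proposition}
Let $2\le k<m$. For every $Z\in\Corr(m,k)$ there is $A\in\Corr(m,k)$ such that, in $(\Corr(m,[k]),d^{\mathrm{orb},k})$, the points $Z$ and $A$ are joined by at least two minimizing geodesics, and $\frac12(\delta_Z+\delta_A)$ has at least two Fr\'echet means.
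\end{proposition}

\begin{proof}
Let $\Pi$ be the set of $m\times k$ matrices of rank $k$ with unit rows. The matrices that have rank below $k$ or a zero row form an algebraic set of codimension $\min\{m-k+1,k\}\ge2$. Its complement is connected, and normalizing rows shows that $\Pi$ is connected.

Fix a factor $X\in\Pi$ of $Z$. Suppose every $A\in\Corr(m,k)$ had a unique factor $Y_A\in\Pi$ nearest to $X$ in the product of spheres. By compactness and continuity of $d^{\mathrm{orb},k}$, the map $A\mapsto Y_A$ would be continuous. Each $Y\in\Pi$ is uniquely of the form $Y_AO$ with $O$ orthogonal, so $Y\mapsto\det O$ would be a continuous map from $\Pi$ onto $\{1,-1\}$. This is impossible.

Hence some $A$ has two nearest factors. Shortest curves from $X$ to these factors project to minimizing geodesics from $Z$ to $A$, which lie in $\Corr(m,k)$. The projection preserves their lengths, so they are horizontal. Their initial velocities differ, so the projected geodesics differ. Two distinct minimizing geodesics of a Riemannian manifold with the same endpoints have distinct midpoints. Both midpoints are Fr\'echet means.
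\end{proof}

\section{Conclusion}\label{sec:con}

Monotone metrics have unique geodesics between positive definite points under arbitrary linear constraints, and no other mean kernel metric except the Euclidean one does. Their Fr\'echet means are unique for all distributions with a finite second moment and positive mass on the positive definite matrices. For correlation matrices, this singles out $k=m$ as the only rank parameter for which logarithms on the principal stratum, and means of data from that stratum, are always unique. Several questions remain.
\begin{itemize}
\item If all the data are singular, as in the application in \cite{Chen}, we have shown for $k=m$ only that the means form a convex set and that local minimizers are global. Any positive weight on the identity matrix gives uniqueness. A sharp criterion without this device is missing.
\item On a general spectrahedron, we do not know whether $f_A$ is $C^2$ on $\Ko$ for singular $A$. A positive answer would remove the smoothness hypothesis in Theorem \ref{thm:clt}.
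\item Fr\'echet regression requires negative weights, for which the objective need not be convex.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:class}}\label{app}

Let $p\ne0$, and assume that on every spectrahedron any two points of $\Ko$ are joined by exactly one geodesic, which is minimizing. We must show that the metric is monotone. Steps 1--3 prove that $L$ is jointly convex for matrices of every size. Step 4 reduces the problem to $0<p<1$, and Step 5 excludes that range.

\medskip\noindent\emph{Step 1: a curve with negative second variation.}
Suppose $L$ is not convex for some size. Then its second derivative at some point $(Z,H)$, in some direction $(Z_1,H_1)$, is a number $Q<0$. For large $N$, put
\[
\gamma(t)=Z+N^{-1}\sin(N^2t)H,\qquad h(t)=\sin(\pi t)\big(Z_1+N^{-1}\sin(N^2t)H_1\big).
\]
Then $h(0)=h(1)=0$. Since $L$ is quadratic in its second argument,
\[
N^{-2}D^2E(\gamma)[h,h]=Q\int_0^1\sin^2(\pi t)\cos^2(N^2t)\,dt+O(N^{-1})\longrightarrow Q/4 .
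\]
Fix $N$ such that $\gamma\succ0$ and $D^2E(\gamma)[h,h]<0$. Both inequalities persist under $C^1$-small changes of $\gamma$. The curve $\gamma$ need not be a geodesic. We will make a nearby curve into one block of a geodesic.

\medskip\noindent\emph{Step 2: approximation by images of geodesics.}
On the spectrahedron $\{\diag(x,1+x):x\ge0\}$, an increasing unit-speed geodesic $\xi$ is analytic and satisfies
\[
\dot\xi^2\big(\xi^{-p}+(1+\xi)^{-p}\big)=4 .
\]
It maps its maximal interval onto $(0,\infty)$. We claim that $\xi$ is not a polynomial. If it had degree $n$, that interval would be $(t_0,\infty)$, with $\xi(t_0)=0$. Letting $t\to\infty$ gives $p=2-2/n$, so $p>0$. Letting $t\to t_0$ then shows that $\xi$ vanishes to order $n$, so $\xi=c(t-t_0)^n$. Hence $\dot\xi^2\xi^{-p}$ is constant, and so is $\dot\xi^2(1+\xi)^{-p}$. Then $\xi/(1+\xi)$ is constant, which is false.

So there is a point $a$ at which no derivative of $\xi$ vanishes. We now use an argument from the theory of neural networks \cite{LLPS}. The closed span in $C^1[0,1]$ of the functions $\xi(a+bt)$, with $|b|$ small, contains their derivatives in $b$ at $b=0$. These are $\xi^{(n)}(a)t^n$, so the span is dense. We may therefore assume that
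\[
\gamma(t)=C(x^0(t)),\qquad C(x)=\sum_{j=1}^rx_jC_j,\qquad x^0_j(t)=\xi(a+b_jt),
\]
with self-adjoint matrices $C_j$. The curve $x^0$ is a geodesic of the metric $g^0$ that $(0,\infty)^r$ inherits from the matrices $\Delta(x)=\bigoplus_j\diag(x_j,1+x_j)$.

\medskip\noindent\emph{Step 3: a geodesic that is not minimizing.}
Consider the spectrahedron formed by the positive semi-definite matrices
\[
\underbrace{\Delta(x)\oplus\dots\oplus\Delta(x)}_{\kappa\text{ copies}}\ \oplus\ (C(x)+U)\ \oplus\ (C(x)-U),
\]
where $x\in\RR^r$ and $U$ is self-adjoint. The metric \eqref{eq:L} is additive over blocks. So $U\mapsto-U$ is an isometry, and its fixed set $\{U=0\}$ is totally geodesic. The metric on this set is $\kappa(g^0+2\kappa^{-1}g^1)$, where $g^1$ is the pullback of $g$ under $C$. By continuous dependence on parameters, its geodesic $x^\kappa$ with the same initial data as $x^0$ exists on $[0,1]$ for large $\kappa$, and converges to $x^0$ in $C^1$.

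Put $\gamma^\kappa=C(x^\kappa)$. The variation $U=\epsilon h$ fixes the endpoints and changes the energy by
\[
E(\gamma^\kappa+\epsilon h)+E(\gamma^\kappa-\epsilon h)-2E(\gamma^\kappa)=\epsilon^2D^2E(\gamma^\kappa)[h,h]+o(\epsilon^2).
\]
This is negative for large $\kappa$ and small $\epsilon\neq0$. The geodesic is therefore not minimizing, contrary to our assumption. Hence $L$ is jointly convex.

\medskip\noindent\emph{Step 4: consequences of convexity.}
For $1\times1$ matrices, the Hessian determinant of $H^2/z^p$ is $2p(1-p)H^2z^{-2p-2}$. So $0<p\le1$. Suppose $p=1$, and let $\psi=M(\cdot,1)$. For $Z=A\oplus1$ and $H=\left(\begin{smallmatrix}0&v\\v^*&0\end{smallmatrix}\right)$, we have $2L(Z,H)=v^*\psi(A)^{-1}v$. Partial minimization preserves convexity, so for every vector $u$,
\[
-u^*\psi(A)u=\min_v\big\{v^*\psi(A)^{-1}v-2\operatorname{Re}u^*v\big\}
\]
is convex in $A$. Thus $\psi$ is operator concave. Real matrices suffice for this conclusion, since a Hermitian matrix can be represented by a real symmetric matrix of twice the size. A positive operator concave function on $(0,\infty)$ is operator monotone \cite[Theorem V.2.5]{Bha97}. So the metric is monotone when $p=1$.

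\medskip\noindent\emph{Step 5: the range $0<p<1$.}
Put $q=2/(2-p)\in(1,2)$. Consider the diagonal matrices $\diag(z_1,z_2,z_3)\succeq0$ with $z_2+z_3=1+z_1$. In the coordinates $y_i=z_i^{1/q}$, the set $\Ko$ is, up to a constant scale, the surface
\[
y_2^q+y_3^q=1+y_1^q,\qquad y_i>0,
\]
in Euclidean $\RR^3$. A geodesic has normal acceleration, $\ddot y=\rho\,(y_1^{q-1},-y_2^{q-1},-y_3^{q-1})$. Differentiating the constraint twice gives
\begin{equation}\label{eq:rho}
\rho=(q-1)\,\frac{y_2^{q-2}\dot y_2^2+y_3^{q-2}\dot y_3^2-y_1^{q-2}\dot y_1^2}{y_1^{2q-2}+y_2^{2q-2}+y_3^{2q-2}} .
\end{equation}

Consider a unit-speed geodesic with $\dot y_1(0)=0$ that stays in a small neighborhood $\mathcal U$ of the boundary point $o=(0,2^{-1/q},2^{-1/q})$. The positive constants $c_1,c_2,c_3$ below do not depend on the geodesic. By \eqref{eq:rho}, $\rho\le c_1$ and $\rho(0)>0$. As long as $\rho>0$, we have $\dot y_1\ge0$, and integrating $\ddot y_1\le c_1y_1^{q-1}$ gives $\dot y_1^2\le2c_1y_1^q/q$. If $\mathcal U$ is small enough, both $\dot y_1^2$ and $y_1^{q-2}\dot y_1^2$ are then small, so \eqref{eq:rho} gives $\rho\ge c_2$. By continuity, $\rho\ge c_2$ for all $t\ge0$ along the geodesic. Hence, for $t>0$,
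\[
\dot y_1^2\ge\frac{2c_2}{q}\big(y_1^q-y_1(0)^q\big)\ge\frac{2c_2}{q}\big(y_1-y_1(0)\big)^q>0 .
\]
Since $q<2$, integration yields
\begin{equation}\label{eq:time}
t\le c_3\,y_1(t)^{1-q/2}.
\end{equation}

Fix a boundary point $(0,\eta_2,\eta_3)$ close to $o$, with $\eta_2\ne\eta_3$. Let $y$ be a point of the surface near it, and let $y'$ be the image of $y$ under the reflection exchanging the last two coordinates. The points $y$ and $y'$ are joined by a short curve on which the first coordinate is constant. By assumption, the geodesic between them is minimizing, so it lies in $\mathcal U$. It is also unique, so the reflection reverses it, and $\dot y_1=0$ at its midpoint. Starting the geodesic at this midpoint, \eqref{eq:time} gives
\[
\tfrac12\|y-y'\|\le c_3\,y_1^{1-q/2}.
\]
As $y\to(0,\eta_2,\eta_3)$, the right side tends to zero and the left side does not. This contradiction excludes $0<p<1$ and completes the proof. \qed

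\end{document}
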